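# The Exact Second-Order Value of Censored Observations in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the censoring distribution is known, uncensored observations alone attain the sharp minimax constant for a lifetime density, yet adding the censored ones helps in simulations. We determine how much they can help. Consider a slowly shrinking Sobolev neighborhood, of order $\alpha>1$, of a positive smooth density on $[0,1]$. Let the censoring distribution be known, have a bounded density, and put mass on both sides of 1. Then discarding the censoring times raises the minimax mean integrated squared error, taken over all estimators, by $(\Gamma+o(1))/n$, where $\Gamma>0$ is an explicit integral. This is a case of a trace formula that compares any two known ways of recording the censoring times, including rounding and adding noise. The proof compares the two risks without expanding either of them. An explicit oracle aggregation gains the same amount over the corresponding efficient uncensored series estimator.

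## 1. INTRODUCTION

Let $T$ be a lifetime with density $f$ on $[0,1]$, and let $C$ be an independent censoring lifetime with density $g$ and survival function $G$. The data are $n$ independent copies of $(V,\Delta):=(\min(T,C),I(T\le C))$. Write $S_h(t):=\int_t^1h(v)dv$ for any integrable $h$. Uncensored observations have subdensity $fG$, and censored observations have subdensity $gS_f$.

Efromovich [5] considered an oracle who knows $G$ and can therefore use either subsample alone. Over a local Sobolev class, the uncensored subsample already attains the sharp constant of the mean integrated squared error (MISE), while estimation from the censored subsample is ill-posed. Nevertheless, aggregating the two on low frequencies improved the estimates in simulations. First-order theory assigns no value to this improvement. We ask for its exact value: *by how much does the minimax risk increase when the oracle throws away the censoring times?*

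Let $R_n(\mathsf F)$ be the minimax MISE based on the full data, and $R_n(\mathsf U)$ the minimax MISE based on a sample from $(\Delta V,\Delta)$. Under Assumptions 1 and 2 below, for a Sobolev class of order $\alpha>1$ that shrinks slowly to an anchor density $f_0$, we prove that

$$R_n(\mathsf U)-R_n(\mathsf F)=\frac{\Gamma+o(1)}{n}.\tag{1}$$

Here, with $S_0:=S_{f_0}$ and $d:=\int_0^1[f_0(t)/G(t)]dt$,

$$\Gamma:=\int_0^1f_0^2(t)\left[\int_0^t\frac{g(v)\,dv}{S_0(v)G^2(v)}-\frac{(1/G(t)-1)^2}{d-1}\right]dt.\tag{2}$$

The constant does not depend on the order or the size of the Sobolev class.

Formula (2) is what a variance calculation for linear estimators suggests. The substance of (1) is that it holds for the minimax risks over all estimators. These risks exceed $1/n$ by a factor of order $n^{1/(2\alpha+1)}$, and we know of no expansion of either one that is accurate to order $1/n$. One has to exclude the possibility that a nonlinear estimator draws more from the censoring times through the many high-frequency coefficients. One also has to show that the low-frequency gain survives when the competitor is exactly minimax.

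Section 2 reviews the literature, states the results and gives examples. Section 3 contains the proofs, and Section 4 concludes.

## 2. DENSITY ESTIMATION

### 2.1. Literature Review

Sharp minimax theory for Sobolev classes goes back to Pinsker [14]. For right-censored data, Efromovich [4, 5] showed that $R_n(\mathsf U)$ and $R_n(\mathsf F)$ have the same leading term. This bounds their difference only by $o(n^{-2\alpha/(2\alpha+1)})$.

For finite-dimensional targets, the information carried by censoring times is well understood. Robins and Rotnitzky [15] developed efficient augmentation of inverse probability weighted estimators; see also [16]. Hu, Lawless and Suzuki [12] studied estimation when the censoring times are missing and their distribution is known. Hoshino, Otsu and Toyabe [11] compare variance bounds with and without recorded censoring times. Our variance calculations and estimators are applications of the classical augmentation theory. That theory does not compare nonparametric minimax risks.

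Second-order minimax results are available in problems whose leading term is parametric [3, 9]. For ellipsoids in the Gaussian sequence model, Allard [1] bounds the difference between the linear and nonlinear minimax risks. For a univariate Sobolev class, that bound exceeds $1/n$ by a power of $n$. Thus even in the Gaussian model, a result like (1) does not follow by subtracting two such expansions.

Our proof borrows several ideas. Interpolation between Poisson numbers of observations is used for diluted spin systems [7]. In Gaussian channels, the derivative of the Bayes risk is a mean squared posterior variance [10]. Integration by parts against a smooth prior underlies the van Trees inequality [8]. The effect of a few extra observations on Poissonized density estimation is studied in [13]. The new ingredient is an approximation of the posterior covariance that holds after a slight smoothing of an arbitrary prior, with an error that can be paid for by a negligible number of extra observations.

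### 2.2. Asymptotic Theory and Methodology

Set $\varphi_0:=1$ and $\varphi_j(t):=2^{1/2}\cos(\pi jt)$. Let $\mathbb H$ be the subspace of $L_2[0,1]$ of functions that integrate to zero. Integrals without limits in the time variable are over $[0,1]$.

**Assumption 1.** *The lifetimes $T$ and $C$ are independent, and $T$ is supported on $[0,1]$. The distribution of $C$ is known, its density $g$ is bounded on $[0,1]$, and $0<G(1)<1$.*

**Assumption 2.** *The anchor $f_0$ is a positive and absolutely continuous density on $[0,1]$ with $f_0'\in L_2$. The parameters satisfy $\alpha>1$ and $0<Q<\infty$.*

For $a_j:=1+(\pi j)^{2\alpha}$ and a radius $0<r\le\min f_0/2$, consider the class

$$\mathcal F:=\Big\{f=f_0+\sum_{j\ge1}\theta_j\varphi_j:\ \sum_{j\ge1}a_j\theta_j^2\le Q,\ \|f-f_0\|_\infty\le r\Big\}.$$

The class of [5] corresponds to $r=\min f_0/(3+\lceil\ln\ln(n+3)\rceil)$.

A *recording scheme* $\mathsf A$ is a known Markov kernel $\mathsf A(dy|v)$ from $[0,1]$ to a standard Borel space. Under this scheme $\Delta$ is always observed. If $\Delta=1$ we also observe $V$, and if $\Delta=0$ we observe a draw from $\mathsf A(\cdot|V)$. Scheme $\mathsf F$ reports $V$ itself, and scheme $\mathsf U$ reports a constant. Other schemes round the censoring times, add noise to them, or lose them with known probabilities. Set

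$$R_n(\mathsf A):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2,$$

where the infimum is over all estimators based on $n$ observations recorded by $\mathsf A$. The estimators may depend on $G$, $\mathsf A$ and $\mathcal F$.

For $h\in L_2$, let $P_h$ be the signed measure equal to $h(t)G(t)dt$ on the uncensored outcomes and to $\int\mathsf A(dy|v)g(v)S_h(v)dv$ on the censored outcomes. It is linear in $h$ and has total mass $\int h$. For a density $f$, $P_f$ is the law of one observation. Define the information operator $I_f$ on $\mathbb H$ by

$$\langle h,I_fk\rangle:=\int\frac{dP_h}{dP_f}\frac{dP_k}{dP_f}\,dP_f,$$

and let $\Sigma_{\mathsf A}:=I_{f_0}^{-1}$ be the efficient covariance operator of the scheme. This operator has infinite trace, but the difference of two such operators is of trace class.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are positive constants $r_*,B_*,n_*$, depending only on $(f_0,G,\alpha,Q)$, with the following property. For all $n\ge n_*$, all $r\in[1/\ln n,\,r_*]$, and any two recording schemes $\mathsf A_0$ and $\mathsf A_1$,*

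$$\Big|\,n\big[R_n(\mathsf A_0)-R_n(\mathsf A_1)\big]-\operatorname{tr}(\Sigma_{\mathsf A_0}-\Sigma_{\mathsf A_1})\Big|\le B_*r.\tag{3}$$

Neither scheme has to be more informative than the other. For the question of the Introduction, the trace has a closed form.

**Theorem 2.** *Under Assumptions 1 and 2, $\operatorname{tr}(\Sigma_{\mathsf U}-\Sigma_{\mathsf F})=\Gamma$ and $0<\Gamma<\infty$. Consequently, if $r=r_n\to0$ and $r_n\ge1/\ln n$, then*

$$R_n(\mathsf U)-R_n(\mathsf F)=n^{-1}(\Gamma+O(r_n)).$$

We now turn to estimators. The uncensored Fourier estimator of [5] is

$$\hat\theta_j:=n^{-1}\sum_{l=1}^n\Delta_l\varphi_j(V_l)/G(V_l).$$

Set $m_j:=(d-1)^{-1}\int\varphi_jf_0(1/G-1)$ and $k_j:=S_{\varphi_jf_0}/(GS_0)$. Introduce two corrections,

$$\hat\theta_{uj}:=\hat\theta_j-\frac{m_j}{n}\sum_{l=1}^n\Big[\frac{\Delta_l}{G(V_l)}-1\Big],$$

$$\hat\theta_{aj}:=\hat\theta_j+\frac1n\sum_{l=1}^n\Big[(1-\Delta_l)k_j(V_l)-\int_0^{V_l}\frac{k_j(v)g(v)}{G(v)}dv\Big].$$

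The first uses no censoring times, and the second aggregates the two subsamples. For deterministic weights $\lambda_{nj}\in[0,1]$, finitely many of which are nonzero for each $n$, set

$$\hat f_u:=1+\sum_{j\ge1}\lambda_{nj}\hat\theta_{uj}\varphi_j,\qquad \hat f_a:=1+\sum_{j\ge1}\lambda_{nj}\hat\theta_{aj}\varphi_j.$$

Pinsker's weights are the main example. For comparison, the estimator of [5] based on censored observations is

$$\hat\theta_{cj}:=2^{1/2}-\frac{\pi j}{n}\sum_{l=1}^n(1-\Delta_l)\frac{2^{1/2}\sin(\pi jV_l)}{g(V_l)}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) The estimators $\hat\theta_{uj}$ and $\hat\theta_{aj}$ are unbiased for every $f\in\mathcal F$. At $f_0$ their variances equal the efficiency bounds $n^{-1}\langle\varphi_j,\Sigma_{\mathsf U}\varphi_j\rangle$ and $n^{-1}\langle\varphi_j,\Sigma_{\mathsf F}\varphi_j\rangle$, respectively.*

*(ii) If $r\to0$ and $\lambda_{nj}\to1$ for each $j$, then uniformly over $f\in\mathcal F$,*

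$$\mathbb E_f\|\hat f_u-f\|^2-\mathbb E_f\|\hat f_a-f\|^2=n^{-1}(\Gamma+o(1)).$$

*(iii) Suppose also that $g$ is bounded away from zero on $[0,1]$. At $f_0$, as $j\to\infty$, the best deterministic combination $(1-\lambda)\hat\theta_j+\lambda\hat\theta_{cj}$ reduces the variance of $\hat\theta_j$ by $O(n^{-1}j^{-2})$. The estimator $\hat\theta_{aj}$ reduces it by at least a constant times $n^{-1}j^{-2}\ln j$.*

Thus an explicit aggregation gains as much over its uncensored counterpart as the full-data minimax estimator gains over the uncensored minimax estimator. We do not claim that $\hat f_u$ or $\hat f_a$ is itself minimax to within $o(1/n)$. By part (iii), the convex aggregation of [5] recovers a vanishing share of the available variance reduction as the frequency grows.

### 2.3. Numerical Examples

Let $f_0\equiv1$ and $y:=1/G-1$. Then (2) becomes

$$\Gamma=y(1)-\frac{\int y^2}{\int y}.$$

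If $C$ is Uniform$(0,b)$ with $b>1$, put $x:=b/(b-1)$. Then $d=b\ln x$ and $\Gamma=x+1-(x-1)/(d-1)$. A high-frequency Fourier coefficient is estimated with variance close to $d/n$, so $\Gamma/d$ expresses the gain as a number of such coefficients.

**Table 1.** Value of the censoring times for a uniform anchor and Uniform$(0,b)$ censoring

| $b$ | $\mathbb P(\Delta=0)$ | $d$ | $\Gamma$ | $\Gamma/d$ |
|---|---|---|---|---|
| 1.5 | 0.333 | 1.65 | 0.91 | 0.55 |
| 1.1 | 0.455 | 2.64 | 5.89 | 2.23 |
| 1.01 | 0.495 | 4.66 | 74.7 | 16.0 |

These are the three censoring distributions of Experiments 1–3 in [5]. The densities and estimators there are different, so only a qualitative comparison is possible. The benefits of aggregation reported in Table 1 of [5] are ordered by $b$ in the same way as our $\Gamma/d$.

A high rate of censoring does not by itself make the censoring times valuable. If $G=q$ on $[\delta,1]$, then $\Gamma\le\delta(1/q-1)$. So $\Gamma$ can be arbitrarily small even when 99% of the subjects are censored. In Table 1 the value is driven by censoring that continues into a sparsely observed right tail.

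## 3. PROOFS

We write $x\lesssim y$ or $x=O(y)$ when $|x|\le By$ for a constant $B$ that depends only on $(f_0,G,\alpha,Q)$. The sample size is assumed large. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$.

**Proof of Theorem 1.** We first outline the argument. Take a nearly least favorable prior for $\mathsf A_0$ and smooth it slightly on low frequencies. Then gradually exchange observations of type $\mathsf A_0$ for observations of type $\mathsf A_1$, giving up $1+\varepsilon$ of the former for each one of the latter. The derivative of the Bayes risk is a quadratic function of the posterior covariance. Integration by parts identifies the part of this covariance that matters, and the surplus $\varepsilon$ absorbs the error.

By symmetry between the two schemes, it suffices to prove

$$n[R_n(\mathsf A_0)-R_n(\mathsf A_1)]\le\operatorname{tr}(\Sigma_{\mathsf A_0}-\Sigma_{\mathsf A_1})+O(r).\tag{4}$$

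Fix $\tau\in(0,1/8)$ so small that

$$2+4\tau+(\tfrac12+2\tau)(2\alpha-1+2\tau)<2\alpha+\tfrac{1-\tau}2,\qquad\frac{2\alpha(2\alpha-\tau)}{2\alpha+1}>1+\tau.\tag{5}$$

This is possible because both inequalities are strict at $\tau=0$ when $\alpha>1$. Set

$$J:=n^{1/(2\alpha+1)},\quad\varepsilon:=J^{-1-\tau},\quad K:=\lceil J^{1/2+2\tau}\rceil,\quad\beta:=\tfrac12-\tau,\quad\rho_j:=J^{-1-2\tau}j^{-\alpha}.$$

Since $r\ge1/\ln n$, every fixed negative power of $n$ is $O(r^2)$.

*Step 1. Information operators.* Let $\mathcal D\supset\mathcal F$ be the convex set of continuous densities with $\|f-f_0\|_\infty\le r$. Fix a scheme, and let $Y$ denote one observation. For $f\in\mathcal D$,

$$\frac{dP_h}{dP_f}(Y)=\mathbb E_f\{h(T)/f(T)\mid Y\}.$$

We use a regular conditional distribution under $f_0$ to choose versions that are linear in $h$. For $f,f_1\in\mathcal D$ and any $h$ with values in a Hilbert space, this formula and Jensen's inequality give

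$$\Big|\frac{dP_f}{dP_{f_1}}-1\Big|\lesssim\|f-f_1\|_\infty,\qquad\int\Big\|\frac{dP_h}{dP_f}\Big\|^pdP_f\lesssim\int\|h(t)\|^pdt,\quad p=2,4.\tag{6}$$

Let $L_fh\in L_2(P_f)$ be the restriction of $dP_h/dP_f$ to the censored outcomes. Then

$$\langle h,I_fk\rangle=\int\frac{hkG}{f}+\langle L_fh,L_fk\rangle.\tag{7}$$

By (6) and (7), $I_f$ and $I_f^{-1}$ have norms $O(1)$, and

$$\|L_fh\|^2=(1+O(r))\|L_{f_0}h\|^2,\qquad\|I_f-I_{f_0}\|_{op}\lesssim r.\tag{8}$$

By Jensen's inequality, $\|L_fh\|$ is largest under scheme $\mathsf F$. Since $|S_{\varphi_j}(t)|\le2^{1/2}\min(1-t,1/j)$ and $S_f(t)\gtrsim1-t$, we have

$$\|L_f\varphi_j\|^2\le\int\frac{gS_{\varphi_j}^2}{S_f}\lesssim\frac{\ln(j+1)}{j^2},\qquad\text{so}\qquad\sum_{j\ge1}j^{2\beta}\|L_f\varphi_j\|^2\lesssim1.\tag{9}$$

A superscript $e\in\{0,1\}$ will refer to scheme $\mathsf A_e$, and an omitted density means $f_0$. The operator $I^1-I^0=(L^1)^*L^1-(L^0)^*L^0$ is of trace class by (9). Put $\Sigma_s:=((1-s)I^0+sI^1)^{-1}$. Because $d\Sigma_s/ds=-\Sigma_s(I^1-I^0)\Sigma_s$,

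$$\operatorname{tr}(\Sigma_{\mathsf A_0}-\Sigma_{\mathsf A_1})=\int_0^1\gamma(s)ds,\qquad\gamma(s):=\|L^1\Sigma_s\|_{HS}^2-\|L^0\Sigma_s\|_{HS}^2.\tag{10}$$

*Step 2. Poisson samples.* Let $\bar R_e(\lambda)$ be the minimax risk over $\mathcal F$ under scheme $\mathsf A_e$ when the sample size is Poisson with mean $\lambda$. It is nonincreasing in $\lambda$. Projection onto the closed convex set $\mathcal F$ does not increase the loss, so estimators may be taken $\mathcal F$-valued.

Estimate $\langle f,\varphi_j\rangle$ for $j\le\lambda^{1/(2\alpha+1)}$ by $\lambda^{-1}\sum_l\Delta_l\varphi_j(V_l)/G(V_l)$. Take the other coefficients from $f_0$, and project onto $\mathcal F$. This estimator $\tilde f$ uses only uncensored observations, and

$$\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|^2\lesssim\lambda^{-2\alpha/(2\alpha+1)}.\tag{11}$$

For $x\in(0,1)$, add a Poisson sample of mean size $x\lambda$ from $f_0$ to one of mean size $(1-x)\lambda$ from $f$. By linearity of $P_f$, the result is a Poisson sample of mean size $\lambda$ from $f_0+(1-x)(f-f_0)\in\mathcal F$. Hence

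$$\bar R_e((1-x)\lambda)\le(1-x)^{-2}\bar R_e(\lambda).$$

Together with (11), this gives

$$\bar R_e((1-\varepsilon)n)-\bar R_e((1+\varepsilon)n)\lesssim\varepsilon J/n\lesssim r/n.$$

A Poisson variable with mean $(1\pm\varepsilon)n$ falls on the opposite side of $n$ with probability at most $\exp(-cn\varepsilon^2)$, and $n\varepsilon^2=J^{2\alpha-1-2\tau}$. The loss is bounded, so up to this error $R_n(\mathsf A_e)$ lies between the two Poisson risks. Therefore

$$\bar R_e(\lambda)=R_n(\mathsf A_e)+O(r/n)\quad\text{for }|\lambda-n|\le\varepsilon n.\tag{12}$$

Finally, $\bar R_e(\lambda)$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal F$. Indeed, all the sampling laws are equivalent to the one under $f_0$. The $\mathcal F$-valued estimators form a bounded closed convex, hence weakly compact, subset of the corresponding $L_2$ space. Each risk is convex and norm-continuous on this set, hence weakly lower semicontinuous. By the minimax theorem [6], infimum and supremum commute for a function that is convex and lower semicontinuous on a compact convex set and affine in its other argument.

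*Step 3. The smoothed prior and the path.* Choose a finitely supported prior whose Bayes risk under $\mathsf A_0$, at mean sample size $(1+\varepsilon)n$, is at least $\bar R_0((1+\varepsilon)n)-n^{-2}$. Draw $f^\circ=f_0+\sum_j\theta_j\varphi_j$ from it. Independently draw $\xi_1,\dots,\xi_K$ from the density $\omega(x)\propto(1-x^2)_+^4$, and set

$$\eta_j:=\rho_j\xi_j,\qquad\eta:=\sum_{j=1}^K\eta_j\varphi_j,\qquad f:=(1-\varepsilon)f^\circ+\varepsilon f_0+\eta.$$

Since $\alpha>1$, we have $\|\eta\|_\infty\lesssim J^{-1-2\tau}$, and so $\|\eta\|_\infty\le\varepsilon r$. Thus $f\in\mathcal D$ and $\varepsilon f_0+\eta\ge0$. Also, with $\eta_j:=0$ for $j>K$,

$$\sum_ja_j[(1-\varepsilon)\theta_j+\eta_j]^2\le(1-\varepsilon)Q+2\Big|\sum_ja_j\theta_j\eta_j\Big|+\sum_{j\le K}a_j\rho_j^2.$$

The last sum is $O(KJ^{-2-4\tau})=o(\varepsilon)$, and $\sum_{j\le K}(a_j\theta_j\rho_j)^2\lesssim J^{-2-4\tau}$. Hoeffding's inequality yields

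$$\mathbb P(f\notin\mathcal F)\le2\exp(-cJ^{2\tau}).\tag{13}$$

For $s\in[0,1]$, let the data $D$ consist of three Poisson samples, independent given $(f^\circ,\eta)$:

- a pilot sample from $f^\circ$, under scheme $\mathsf U$, of mean size $\varepsilon n$;
- a sample from $f$, under $\mathsf A_0$, of mean size $(1+\varepsilon)(1-s)n$;
- a sample from $f$, under $\mathsf A_1$, of mean size $sn$.

Let $\mathcal B(s)$ be the Bayes risk for estimating $f$ from $D$. We claim that

$$\mathcal B(0)\ge R_n(\mathsf A_0)-O(r/n),\qquad\mathcal B(1)\le R_n(\mathsf A_1)+O(r/n).\tag{14}$$

For the second inequality, ignore the pilot, use an $\mathcal F$-valued nearly minimax estimator, and apply (12) and (13).

For the first, reveal $\eta$, which can only lower the Bayes risk. The main sample is then the superposition of a sample from $f^\circ$ of mean size $(1-\varepsilon^2)n$ and a Poisson process with the known intensity $(1+\varepsilon)nP^0_{\varepsilon f_0+\eta}$. Hence all of $D$ can be simulated from an $\mathsf A_0$-sample from $f^\circ$ of mean size $(1+\varepsilon)n$. Moreover, $f$ equals $(1-\varepsilon)f^\circ$ plus a known function. Thus

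$$\mathcal B(0)\ge(1-\varepsilon)^2[\bar R_0((1+\varepsilon)n)-n^{-2}],$$

and (11) and (12) complete the proof of (14).

*Step 4. Derivative of the Bayes risk.* Let $\bar f:=\mathbb E\{f|D\}\in\mathcal D$. Let $M$ be the posterior covariance operator,

$$Mx:=\mathbb E\{\langle f-\bar f,x\rangle(f-\bar f)\mid D\}.$$

Given $D$, one more observation $Y$ of type $e$ has law $P^e_{\bar f}$. It multiplies the posterior by $1+(dP^e_{f-\bar f}/dP^e_{\bar f})(Y)$. So it changes the $j$th coefficient of the posterior mean by $(dP^e_{M\varphi_j}/dP^e_{\bar f})(Y)$. By orthogonality of martingale increments, it lowers the Bayes risk by exactly

$$\mathcal G_e:=\mathbb E\sum_{j\ge1}\langle M\varphi_j,I^e_{\bar f}M\varphi_j\rangle.$$

Differentiating the Poisson weights gives $\mathcal B'(s)=(1+\varepsilon)n\mathcal G_0-n\mathcal G_1$. Set

$$X:=\varepsilon n^2\,\mathbb E\|M\|_{HS}^2.$$

The first term of (7) cancels in $\mathcal G_1-\mathcal G_0$, and $\varepsilon n^2\mathcal G_0\ge c_0X$ for a constant $c_0>0$. Hence

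$$n\mathcal B'(s)\ge c_0X-n^2\mathbb E\|L^1_{\bar f}M\|_{HS}^2+n^2\mathbb E\|L^0_{\bar f}M\|_{HS}^2.\tag{15}$$

*Step 5. The posterior covariance.* Let $L$ be either $L^0$ or $L^1$, and let $\mathcal K$ be the Hilbert space in which it takes values. We show that, uniformly in $s$,

$$\mathbb E\|nLM-L\Sigma_s\|_{HS}^2\lesssim r^2(1+X).\tag{16}$$

Let $\tilde f\in\mathcal F$ be the estimator in (11), computed from the pilot. Set

$$\tilde I:=(1+\varepsilon)(1-s)I^0_{\tilde f}+sI^1_{\tilde f},\qquad W:=L\tilde I^{-1},\qquad w_j:=W\varphi_j\in\mathcal K.$$

Define the $\mathcal K$-valued functions $w(t):=\sum_{j\ge1}w_j\varphi_j(t)$ and $w^K(t):=\sum_{j\le K}w_j\varphi_j(t)$. Let $W^K$ be $W$ composed with the projection onto $\varphi_1,\dots,\varphi_K$.

*(a) Regularity of $w$.* Put $|x|_\beta^2:=\sum_{j\ge0}(1+j)^{2\beta}\langle x,\varphi_j\rangle^2$. The norm $|x|_1$ is equivalent to $\|x\|+\|x'\|$. The function $\tilde f/G$ is uniformly bounded in this norm, so multiplication by it is uniformly bounded in $|\cdot|_0$ and in $|\cdot|_1$. By interpolation of weighted $\ell_2$ spaces [2, Sect. 5.4], it is uniformly bounded in $|\cdot|_\beta$.

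Suppose that $\tilde Iv=x$, so that $\|v\|\lesssim\|x\|$. By (7),

$$[(1+\varepsilon)(1-s)+s]\,vG/\tilde f=x-z+c,$$

where $c$ is a constant with $|c|\lesssim\|v\|$, and $z$ is a bounded linear combination of the functions $(L^e_{\tilde f})^*L^e_{\tilde f}v$. By (9), $|z|_\beta\lesssim\|v\|$. Hence $|\tilde I^{-1}x|_\beta\lesssim|x|_\beta$. Apply this to the images under $L^*$ of an orthonormal basis of $\mathcal K$, sum the squares, and use (9). We obtain

$$\sum_{j\ge1}j^{2\beta}\|w_j\|^2\lesssim1.\tag{17}$$

Consider the block $2^i\le j<2^{i+1}$ of the series for $w$ or $w^K$. Its squared supremum norm is $O(2^{i(1-2\beta)})$, and its squared $L_2$ norm is $O(2^{-2i\beta})$. Since $\beta>1/4$, the $L_4$ norms of the blocks are summable. Therefore

$$\int(\|w\|^4+\|w^K\|^4)\lesssim1,\qquad\int\|w-w^K\|^2\lesssim K^{-2\beta}.\tag{18}$$

By (8) and (18), also

$$\|W^K-L\Sigma_s\|_{HS}\lesssim K^{-\beta}+r+\varepsilon\lesssim r.\tag{19}$$

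*(b) Integration by parts.* Regard the two main samples as one Poisson process $N$ on the disjoint union of the two outcome spaces. Its intensity is $\nu_f$, where

$$\nu_h:=(1+\varepsilon)(1-s)nP_h^0\oplus snP_h^1.$$

Given $f^\circ$ and the pilot, the joint density of $(\eta,N)$ is proportional to

$$\prod_{j\le K}\omega(\eta_j/\rho_j)\prod_{Y\in N}\frac{d\nu_f}{d\nu_{f_0}}(Y).$$

This is a compactly supported $C^1$ function of $(\eta_1,\dots,\eta_K)$. Since $\nu_{\varphi_j}$ has total mass zero, its logarithmic derivative in $\eta_j$ is

$$\Lambda_j=\frac{\omega'(\xi_j)}{\rho_j\omega(\xi_j)}+\int\frac{d\nu_{\varphi_j}}{d\nu_f}\,d(N-\nu_f).$$

Integrate by parts in $\eta_j$, and then average over $f^\circ$. This gives

$$\mathbb E\{\Lambda_j(f-\bar f)\mid D\}=-\varphi_j,\qquad j\le K.$$

Set $Z:=\int(d\nu_w/d\nu_{\tilde f})dN$ and

$$U:=\sum_{j\le K}w_j\Lambda_j+nL(f-\tilde f)-Z.$$

The quantities $w_j$, $\tilde f$ and $Z$ are functions of $D$. Hence, for $x\in\mathbb H$,

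$$\mathbb E\{U\langle f-\bar f,x\rangle\mid D\}=(nLM-W^K)x.$$

Apply the Cauchy–Schwarz inequality to each coordinate of $U$ and sum over the coordinates. We get

$$\|nLM-W^K\|_{HS}^2\le\|M\|_{op}\,\mathbb E\{\|U\|^2\mid D\}.$$

Since $\|M\|_{op}\le\|M\|_{HS}$, another application of the same inequality gives

$$\mathbb E\|nLM-W^K\|_{HS}^2\le X^{1/2}\Big[\frac{\mathbb E\|U\|^4}{\varepsilon n^2}\Big]^{1/2}.\tag{20}$$

*(c) The fourth moment of $U$.* By the definition of $\tilde I$,

$$\int\frac{d\nu_w}{d\nu_{\tilde f}}\,d\nu_f=nW\tilde I(f-\tilde f)=nL(f-\tilde f).$$

Therefore

$$U=\sum_{j\le K}\frac{w_j\omega'(\xi_j)}{\rho_j\omega(\xi_j)}+\int\chi\,d(N-\nu_f),\qquad\chi:=\frac{d\nu_{w^K-w}}{d\nu_f}+\frac{d\nu_w}{d\nu_f}\Big(1-\frac{d\nu_f}{d\nu_{\tilde f}}\Big).$$

The pilot was drawn from $f^\circ$, so the $w_j$ are independent of the $\xi_j$. The variables $\omega'(\xi_j)/\omega(\xi_j)$ are independent and centered, and have a finite fourth moment. By (17), the conditional fourth moment of the norm of the first sum is at most a constant times

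$$\Big(\sum_{j\le K}\|w_j\|^2\rho_j^{-2}\Big)^2\lesssim(J^{2+4\tau}K^{2\alpha-2\beta})^2.$$

Given $f^\circ$, $\eta$ and the pilot, the norm of the Poisson integral has fourth moment at most

$$3\Big(\int\|\chi\|^2d\nu_f\Big)^2+\int\|\chi\|^4d\nu_f\lesssim n^2\big(K^{-4\beta}+\|f-\tilde f\|_\infty^4\big)+n,$$

where we used (6) and (18).

The function $h:=f^\circ-\tilde f$ vanishes at some point and satisfies $\|h'\|^2\le4Q$. Hence $\|h\|_\infty^4\le4\|h\|^2\|h'\|^2\lesssim\|h\|^2$. Also $\|f-f^\circ\|_\infty\lesssim\varepsilon$. Using (11), we arrive at

$$\mathbb E\|U\|^4\lesssim(J^{2+4\tau}K^{2\alpha-2\beta})^2+n^2\big[K^{-4\beta}+(\varepsilon n)^{-2\alpha/(2\alpha+1)}+\varepsilon^4\big]+n.$$

Every term on the right is smaller than $\varepsilon n^2$ by a power of $n$. For the first and third terms this is (5). For the second it follows from $(1-2\tau)(1+4\tau)>1+\tau$, which holds because $\tau<1/8$. For the last two it is immediate. Thus the right side of (20) is $O(r^2X^{1/2})$. Together with (19), this proves (16).

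*Step 6. Completion.* Since $\|L^e\Sigma_s\|_{HS}\lesssim1$, relations (16) and (8) imply

$$n^2\mathbb E\|L^e_{\bar f}M\|_{HS}^2=\|L^e\Sigma_s\|_{HS}^2+O(r(1+X)),\qquad e=0,1.$$

Substituting in (15), we obtain, for a constant $B$,

$$n\mathcal B'(s)\ge-\gamma(s)+c_0X-Br(1+X).$$

If $r\le r_*:=\min(c_0/B,\min f_0/2)$, the terms containing $X$ have a nonnegative sum. Integrating over $s$ and using (10) gives

$$n[\mathcal B(0)-\mathcal B(1)]\le\operatorname{tr}(\Sigma_{\mathsf A_0}-\Sigma_{\mathsf A_1})+Br.$$

Now (14) yields (4). Theorem 1 is proved.

**Proof of Theorem 2.** Set $\psi_j:=\Delta\varphi_j(V)/G(V)$. Under either scheme, $\int\psi_jdP_h=\langle\varphi_j,h\rangle$. Hence the projection of $\psi_j$ onto the closed score space $\{dP_h/dP_{f_0}:h\in\mathbb H\}$ has squared norm $\langle\varphi_j,\Sigma\varphi_j\rangle$.

Let $\mathcal N$ be the orthogonal complement of the scores and the constants in $L_2(P_{f_0})$. Equivalently, $\mathcal N$ consists of those $u$ with $\int u\,dP_h=0$ for all $h\in L_2$. Then

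$$\langle\varphi_j,\Sigma\varphi_j\rangle=\operatorname{Var}_{f_0}\psi_j-\|\Pi_{\mathcal N}\psi_j\|^2.\tag{21}$$

By Fubini's theorem, $u=u(V,\Delta)$ belongs to $\mathcal N$ if and only if

$$G(t)u(t,1)+\int_0^tg(v)u(v,0)dv=0\quad\text{for almost every }t.\tag{22}$$

Under $\mathsf U$, the function $u(\cdot,0)$ is constant, so $\mathcal N$ is spanned by $\Delta/G(V)-1$. This variable has variance $d-1$, and its covariance with $\psi_j$ is $\int\varphi_jf_0(1/G-1)$. Denote the squared projection in (21) by $D_{uj}$. Then $D_{uj}=(d-1)m_j^2$, and by Parseval's identity,

$$\sum_{j\ge1}D_{uj}=\frac{\int f_0^2(1/G-1)^2}{d-1}-(d-1).\tag{23}$$

Under $\mathsf F$, put $k(v):=u(v,0)-u(v,1)$ and differentiate (22). This shows that $\mathcal N$ consists of the censoring martingale integrals

$$u_k:=(1-\Delta)k(V)-\int_0^V\frac{kg}{G},\qquad\int k^2gS_0<\infty.$$

For every $f\in\mathcal D$, the martingale isometry and Fubini's theorem give

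$$\mathbb E_fu_k=0,\qquad\mathbb E_fu_k^2=\int k^2gS_f,\qquad\mathbb E_f\psi_ju_k=-\int\frac{kgS_{\varphi_jf}}{G}.\tag{24}$$

Consequently $\Pi_{\mathcal N}\psi_j=-u_{k_j}$, and its squared norm is

$$D_{aj}:=\int\frac{gS_{\varphi_jf_0}^2}{G^2S_0}.$$

Parseval's identity gives $\sum_{j\ge1}S_{\varphi_jf_0}^2(v)=\int_v^1f_0^2-S_0^2(v)$. Also $\int gS_0/G^2=d-1$. Therefore

$$\sum_{j\ge1}D_{aj}=\int_0^1f_0^2(t)\int_0^t\frac{g(v)\,dv}{S_0(v)G^2(v)}\,dt-(d-1).\tag{25}$$

This sum is finite because $\int_v^1f_0^2\le\|f_0\|_\infty S_0(v)$. By (21), the trace of $\Sigma_{\mathsf U}-\Sigma_{\mathsf F}$ is (25) minus (23), which equals $\Gamma$.

Finally, the Cauchy–Schwarz inequality gives

$$\Big(\frac1{G(t)}-1\Big)^2=\Big(\int_0^t\frac g{G^2}\Big)^2\le\int_0^t\frac g{S_0G^2}\int_0^t\frac{gS_0}{G^2}\le(d-1)\int_0^t\frac g{S_0G^2}.$$

The first inequality is strict whenever $G(t)<1$, because $S_0$ is strictly decreasing. Hence $\Gamma>0$. The last assertion follows from Theorem 1. Theorem 2 is proved.

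**Proof of Theorem 3.** The summands of $\hat\theta_{uj}$ and $\hat\theta_{aj}$ equal $\psi_j-\Pi_{\mathcal N}\psi_j$ for the respective schemes. Elements of $\mathcal N$ have mean zero under every $f$. Together with (21), this proves (i).

For a general $f$, the two corrections reduce $n\operatorname{Var}_f\hat\theta_j$ by

$$D_{uj}(f)=2m_j\int\varphi_jf(1/G-1)-m_j^2\int f(1/G-1)$$

and, according to (24),

$$D_{aj}(f)=\int g\big[2k_jS_{\varphi_jf}/G-k_j^2S_f\big].$$

Both are linear in $f$, and at $f_0$ they equal $D_{uj}$ and $D_{aj}$. Put $h:=f-f_0$. Bessel's inequality gives

$$\sum_jm_j^2\lesssim1,\qquad\sum_jk_j^2(v)\lesssim(1-v)^{-1},\qquad\sum_jS_{\varphi_jh}^2(v)\le r^2(1-v).$$

Also $|S_h(v)|\le r(1-v)$. By the Cauchy–Schwarz inequality,

$$\sum_j\big(|D_{uj}(f)-D_{uj}|+|D_{aj}(f)-D_{aj}|\big)\lesssim r.$$

The estimators $\hat f_u$ and $\hat f_a$ have the same bias. So $n$ times the difference of their risks equals $\sum_j\lambda_{nj}^2(D_{aj}-D_{uj})+O(r)$. This tends to $\Gamma$ by dominated convergence, which proves (ii).

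For (iii), work at $f_0$ and let $c_j$ be the statistic $\hat\theta_{cj}$ computed from one observation. Integration by parts gives $\mathbb Ec_j=\langle f_0,\varphi_j\rangle$. Because $\Delta(1-\Delta)=0$, we have $\operatorname{Cov}(\psi_j,c_j)=O(1)$. Moreover, $\operatorname{Var}\psi_j=O(1)$, and for large $j$,

$$\operatorname{Var}c_j=2(\pi j)^2\int\frac{S_0(v)\sin^2(\pi jv)}{g(v)}dv-O(1)\gtrsim j^2.$$

The largest possible reduction of $n\operatorname{Var}\hat\theta_j$ is therefore

$$\frac{[\operatorname{Cov}(\psi_j,\psi_j-c_j)]^2}{\operatorname{Var}(\psi_j-c_j)}=O(j^{-2}).$$

On the other hand, integration by parts and $f_0'\in L_2$ give

$$\pi jS_{\varphi_jf_0}(v)=-2^{1/2}f_0(v)\sin(\pi jv)+O((1-v)^{1/2}).$$

Since $g$ is bounded below and $S_0(v)\lesssim1-v$, for large $j$,

$$j^2D_{aj}\gtrsim\int_0^1\frac{\sin^2(\pi jv)}{1-v}dv-O(1)\gtrsim\ln j.$$

Theorem 3 is proved.

## 4. CONCLUSIONS

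Under our assumptions, the dominance of uncensored observations in density estimation holds to first order and fails at order $1/n$. The censoring times lower the minimax MISE by $(\Gamma+o(1))/n$. Every other known way of recording them has a value given by the same trace formula. Nonlinear estimation changes neither the order nor the constant of this gain.

Several questions remain open.

(1) We assumed that $G$ is known. We have not shown that $R_n(\mathsf F)$ can be attained to within $o(1/n)$ without this knowledge.

(2) The examples show that $\Gamma$ can diverge as $G(1)\downarrow0$. Theorem 1 is not uniform in this limit.

(3) The condition $\alpha>1$ is used in smoothing the prior. We do not know the least smoothness for which (1) holds.

## REFERENCES

1. T. Allard, "Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem," arXiv:2510.22441 (2025).
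2. J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction* (Springer, Berlin, 1976).
3. A. Dalalyan, G. Golubev, and A. Tsybakov, "Penalized maximum likelihood and semiparametric second-order efficiency," Ann. Statist. **34**, 169–201 (2006).
4. S. Efromovich, "Density estimation under random censorship and order restrictions," JASA **96**, 667–684 (2001).
5. S. Efromovich, "On aggregation of uncensored and censored observations," Math. Meth. Statist. **33** (2024).
6. K. Fan, "Minimax theorems," Proc. Nat. Acad. Sci. USA **39**, 42–47 (1953).
7. S. Franz and M. Leone, "Replica bounds for optimization problems and diluted spin systems," J. Statist. Phys. **111**, 535–564 (2003).
8. R. Gill and B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," Bernoulli **1**, 59–79 (1995).
9. G. Golubev and B. Levit, "On the second order minimax estimation of distribution functions," Math. Meth. Statist. **5**, 1–31 (1996).
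10. D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," IEEE Trans. Inform. Theory **57**, 2371–2385 (2011).
11. T. Hoshino, T. Otsu, and T. Toyabe, "Survival analysis with nonrandomly missing censoring times," arXiv:2612.11229 (2026).
12. X. Hu, J. Lawless, and K. Suzuki, "Nonparametric estimation of a lifetime distribution when censoring times are missing," Technometrics **40**, 3–13 (1998).
13. M. Low and H. Zhou, "A complement to Le Cam's theorem," Ann. Statist. **35**, 1146–1165 (2007).
14. M. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," Probl. Inform. Transm. **16**, 120–133 (1980).
15. J. Robins and A. Rotnitzky, "Recovery of information and adjustment for dependent censoring using surrogate markers," in *AIDS Epidemiology: Methodological Issues* (Birkhäuser, Boston, 1992), pp. 297–331.
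16. A. Tsiatis, *Semiparametric Theory and Missing Data* (Springer, New York, 2006).
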